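# Multiple Hypothesis Testing with Finite Memory via Irreversible Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with $S$ memory states watches an i.i.d. stream and must identify which of $M$ distributions produces it. For $M=2$, Hellman and Cover showed in 1970 that birth–death chains approach the smallest possible error. For more hypotheses, optimal design is a long-standing problem. The natural candidates join such chains into lines, stars or trees, and all of them are reversible. We determine the worst-case cost of reversibility up to a factor of four. For every $M\ge4$ there are full-support distributions whose optimal error exponent is more than $M/4$ times the best reversible one, and for full-support distributions the ratio never exceeds $M-1$. The separation comes from a machine in which any number of binary tests share the same states, at a cost of at most one bit of memory. A new sensitivity inequality for Markov chains shows that this machine has exactly the optimal exponent for a class of problems with arbitrarily many hypotheses.

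*Keywords: learning with finite memory, multiple hypothesis testing, error exponent, reversibility, duality.*

## 1 Introduction

### 1.1 Limited memory and an example in fault monitoring

Suppose that a small device is installed on one of $N$ types of equipment, which may be healthy or faulty. The device reads a stream of measurements and must report both the type and the condition. Some readings reveal the type. The others carry noisy evidence about the condition, and each type shows its faults in different readings.

The obvious design stores the type and runs a counter suited to it. This takes $N$ times as many states as a single counter. The factor looks unavoidable, because a device that forgets the type does not know which readings to count. We will show that a factor of two is enough, and that no reversible design can achieve this.

### 1.2 The Hellman–Cover problem

Let $P_1,\dots,P_M$ be known distributions on a finite alphabet $\mathcal X$. A *machine* consists of a finite set of states, an initial state, a time-invariant randomized rule mapping the current state and observation to the next state, and a decision in $\{1,\dots,M\}$ for each state. Let $e_i$ be the long-run expected fraction of wrong decisions when the observations are i.i.d. from $P_i$. Define
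$$
R(S)=-\log\inf\max_i e_i,\qquad E^-=\liminf_{S\to\infty}\frac{R(S)}S,\qquad E^+=\limsup_{S\to\infty}\frac{R(S)}S,
$$
where the infimum is over machines with at most $S$ states.

Hellman and Cover (1970) solved the binary case. If $D$ is the length of the range of $\log(P_1/P_2)$, then $E^-=E^+=D/2$. Their machine is a counter that moves up on the symbol with the largest likelihood ratio and down on the symbol with the smallest. Yakowitz (1974) studied several hypotheses under additional assumptions. Chandrasekaran and Lakshmanan (1978) described optimal design for $M>2$ as open, and gave machines for three Bernoulli hypotheses that are within one bit of memory of optimal. Leighton and Rivest (1986) showed that birth–death chains are order-optimal for estimating the bias of a coin.

Time-varying machines behave very differently (Cover, 1969; Koplowitz, 1975). More recently, Berg et al. (2020) studied deterministic binary tests, and Managoli and Prabhakaran (2026) found the exponent of an adversarial binary problem. We refer to Berg et al. (2024) for a survey.

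### 1.3 Reversible machines

Call a machine *reversible* if its state chain is irreducible and satisfies detailed balance under every hypothesis. This includes every irreducible machine whose transition graph is a path, a star or a tree. Define $E_{\rm rev}$ in the same way as $E^+$, using only reversible machines.

The structural part of the Hellman–Cover theorem says that reversible machines are optimal when $M=2$. We settle whether they remain optimal, or within a bounded number of bits of optimal, as $M$ grows.

- They can be suboptimal for every $M\ge4$. As the error tends to zero, their worst-case overhead on full-support families is between $\log_2M-2$ and $\log_2M$ bits (Theorem 3).
- Any number of binary tests, identified by tag symbols, can share one memory and keep at least half the exponent of the hardest test (Theorem 1 and Corollary 1).
- When these tests have disjoint signals, we determine the whole region of class-specific error exponents, over all machines (Theorem 2 and Corollary 1).

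We are not aware of an earlier separation between reversible and general machines in this model. We do not obtain a formula for the exponent of an arbitrary family of distributions.

### 1.4 Organization

Section 2 describes the machine. Section 3 states the results, and Section 4 works out the separating example. Section 5 lists the remaining questions. The supplementary materials contain all the proofs.

### 1.5 Notations

We write $z_+=\max\{z,0\}$ and $P(k)=\sum_xP(x)k(x)$. The indicator of a symbol $x$ is $\mathbf 1_x$, and $\mathbf 1$ is the constant function one. The set of distributions on $\mathcal A$ is $\Delta(\mathcal A)$. The stationary law of a machine under $P_i$ is $\pi_i$.

## 2 Methodology

### 2.1 Machines as labeled graphs

A *label* is a function $k:\mathcal X\to[0,\infty)$. A directed graph with labeled edges, possibly parallel but without loops, defines a machine. On reading $x$, the machine follows an outgoing edge $e$ with probability $c\,k_e(x)$ and otherwise stays where it is. Here $c>0$ is a small constant. Every machine arises in this way, and $\pi_i$ solves the balance equations for the rates $P_i(k_e)$. Two facts follow by substitution into those equations.

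- **Gluing.** If two irreducible graphs share exactly one state, the stationary ratios within each are unchanged in their union.
- **Holding.** Dividing all labels leaving a state by $w>0$ multiplies its unnormalized stationary weight by $w$ under every hypothesis. The other weights are unchanged.

### 2.2 Tagged families

Let $M=2N$, and index the hypotheses by $(r,+)$ and $(r,-)$ for $r=1,\dots,N$. We call $r$ the *task*.

**Assumption 1 (Tags).** The alphabet is the disjoint union $\mathcal X_0\cup\{y_1,\dots,y_N\}$. All hypotheses are positive on $\mathcal X_0$, and $P_{r+}\ne P_{r-}$. For some $\theta\in(0,1)$ and $\eta\in[0,1/N)$,
$$
P_{r\pm}(y_r)=\theta\,(1-(N-1)\eta),\qquad P_{r\pm}(y_q)=\theta\eta\quad(q\ne r).
$$

When $\eta=0$, a tag identifies the task. When $\eta>0$, the family has full support. The probabilities on $\mathcal X_0$ stay fixed as $\eta$ varies.

Set $\ell_r(x)=\log(P_{r+}(x)/P_{r-}(x))$ on $\mathcal X_0$, and $\ell_r=0$ on the tags. For a label $k$, set $\ell_r(k)=\log(P_{r+}(k)/P_{r-}(k))$. The extreme values of $\ell_r$ satisfy $\ell_r^{\min}<0<\ell_r^{\max}$. Define
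$$
D_r=\ell_r^{\max}-\ell_r^{\min},\qquad G_r(z)=\max\{\ell_r^{\max}-z,\ z-\ell_r^{\min}\},\qquad H_r=G_r(0).
$$
The *gain* of a symbol $x\in\mathcal X_0$ for task $r$ is
$$
g_r(x)=\max\{G_r(\ell_r(x)),\,H_r\}\in[D_r/2,\,D_r].
$$

Informally, each state will have one frequent exit and many rare exits. The symbol $x$ on the frequent exit is common to all tasks, although a task may override it with its tag. Each task chooses its own rare exit. The gain $g_r(x)$ is the largest difference of log-likelihood ratios that task $r$ can then obtain between its two exits.

### 2.3 A block shared by all tasks

Fix an integer $T$, a small $\omega>0$, and labels $b,f_1,\dots,f_N$. Assume that $P_i(b)>0$ for all $i$, and that $P_i(f_r)>0$ for $i$ in task $r$. Put
$$
\Gamma=\{1,\dots,T\}^3,\qquad n=T^3,\qquad v_r=(1,r,r^2),\qquad \psi_r(u)=-\langle(r^2,-2r,1),u\rangle .
$$
Then
$$
\psi_r(u+v_q)-\psi_r(u)=-(r-q)^2. \tag{1}
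$$

An *$r$-line* is a nonempty set of the form $\Gamma\cap(u+\mathbb Zv_r)$. By (1), $\psi_r$ is constant on each $r$-line. List the $r$-lines in nondecreasing order of $\psi_r$, and traverse each in the direction $v_r$. Place a new state $o$ at the beginning and a new state $o'$ at the end. We call the resulting list the *$r$-order*.

The *block* has state set $\Gamma\cup\{o,o'\}$ and three kinds of edges.

- For each $r$, it has an edge $u\to u+v_r$ labeled $\omega f_r$ whenever both ends lie in $\Gamma$.
- For each $r$, every other consecutive pair in the $r$-order is joined by a forward edge labeled $\omega\mathbf 1_{y_r}$.
- Each state other than $o$ has an edge to $o$ labeled $b$.

Under task $r$ with $\eta=0$, identity (1) makes every available edge of another task point backward in the $r$-order. The shortest route from $o$ to $o'$ therefore visits every state, and nearly all its steps use $f_r$. Using directions in convex position to force unique paths goes back to Behrend (1946); see also Hesse (2003) and Coppersmith and Elkin (2006).

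**Lemma 1.** *Let $\eta=0$. There are integers $n_r\in[n-3N^2T^2,\,n]$ and numbers $\gamma_r(\omega)$ such that, for every hypothesis $i$ in task $r$,*
$$
\log\frac{\pi_i(o')}{\pi_i(o)}=n_r\log P_i(f_r)-(n+1)\log P_i(b)+\gamma_r(\omega)+O(\omega)
$$
*as $\omega\to0$ with everything else fixed.*

### 2.4 The full machine

**Algorithm 1.** *Input:* a rational $\nu\in\Delta(\mathcal X_0)$ with common denominator $J$, and parameters $W,T,\omega,m,A$.

1. For each $x\in\mathcal X_0$, build $J\nu(x)$ blocks with
$$b=b_x:=\mathbf 1_x+W\sum_{r:\,H_r>G_r(\ell_r(x))}\mathbf 1_{y_r}.$$
Take $f_r$ to be the indicator of a symbol in $\mathcal X_0$ satisfying $|\ell_r(f_r)-\ell_r(b_x)|=G_r(\ell_r(b_x))$, computed at $\eta=0$.
2. Add states $w_0,\dots,w_J$. For each $r$ and $j$, join $w_{j-1}$ to the state $o$ of block $j$, and join $w_j$ to its state $o'$. Use edges labeled $\mathbf 1_{y_r}$ in both directions. If $\ell_r(f_r)<\ell_r(b)$ in that block, exchange the roles of $o$ and $o'$ for this $r$. Call the result a *module*.
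3. Glue $m$ modules in series, identifying $w_J$ of each with $w_0$ of the next.
4. For each $r$, attach a path with $A$ edges to each end of the series. Label it $\mathbf 1_{y_r}$ outward and $\mathbf 1$ inward. Its tip decides $(r,-)$ at the left end and $(r,+)$ at the right end.
5. Use holding to set the weights of the tips as in Section S.2.2, and to make all other states negligible.

## 3 Theory

### 3.1 Feasible error exponents

Call a vector $\alpha$ of positive targets *feasible* if, for all large $S$, some machine with at most $S$ states has $e_i\le e^{-\alpha_iS}$ for every $i$.

**Theorem 1 (Achievability).** *Under Assumption 1, suppose that some $\nu\in\Delta(\mathcal X_0)$ satisfies $\alpha_{r+}+\alpha_{r-}<\nu(g_r)$ for every $r$. Then there is $\eta_0>0$ such that $\alpha$ is feasible for every $\eta\in[0,\eta_0]$.*

The converse is exact under the following condition.

**Assumption 2 (Disjoint signals).** There are a partition $\mathcal X_0=\mathcal X_1\cup\dots\cup\mathcal X_N$ and a positive function $p_0$ on $\mathcal X_0$ such that $P_{r\pm}=p_0$ on $\mathcal X_0\setminus\mathcal X_r$, and $P_{r+}+P_{r-}=2p_0$ on $\mathcal X_r$.

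Set $\kappa=1$ if Assumption 2 holds. Otherwise set
$$
\kappa=\min\{2,\kappa_0\},\qquad \kappa_0=\max_{x\in\mathcal X_0}\max_{i,j}\frac{P_i(x)}{P_j(x)}.
$$

**Theorem 2 (Converse).** *Let Assumption 1 hold, with any $\eta$. Suppose that machines with at most $S$ states achieve $e_i\le e^{-\alpha_iS}$ for all $i$, for infinitely many $S$. Then some $\nu\in\Delta(\mathcal X_0)$ satisfies $\alpha_{r+}+\alpha_{r-}\le\kappa\,\nu(g_r)$ for every $r$.*

By the minimax theorem, we may define
$$
V=\max_{\nu\in\Delta(\mathcal X_0)}\min_r\nu(g_r)=\min_{\lambda\in\Delta(\{1,\dots,N\})}\ \max_{x\in\mathcal X_0}\sum_r\lambda_rg_r(x).
$$

**Corollary 1.** *Let Assumption 1 hold with $\eta=0$.*

*(i) We have $\frac14\min_rD_r\le V/2\le E^-\le E^+\le\kappa V/2$.*

*(ii) Under Assumption 2, $E^-=E^+=V/2$, and $V$ is the unique solution of*
$$
\sum_{r=1}^N\frac{(V-H_r)_+}{D_r-H_r}=1. \tag{2}
$$
*Moreover, the closure of the feasible set consists of the vectors $\alpha\ge0$ with*
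$$
\sum_r\lambda_r(\alpha_{r+}+\alpha_{r-})\le\max_{x\in\mathcal X_0}\sum_r\lambda_rg_r(x)\qquad\text{for all }\lambda\ge0.
$$

**Remark 1.** The hardest task alone has exponent $\frac12\min_rD_r$. Part (i) says that one extra bit of memory asymptotically suffices to solve all tasks together. When the hypotheses approach a common positive background on $\mathcal X_0$, we have $\kappa\to1$. Algorithm 1 is thus optimal to first order for weak signals, even if the signals overlap.

### 3.2 The cost of reversibility

**Theorem 3.**

*(i) Every family of $M\ge2$ full-support distributions on a finite alphabet satisfies $E^+\le(M-1)E_{\rm rev}$.*

*(ii) For every $M\ge4$, some such family satisfies $E^->\frac M4E_{\rm rev}$.*

### 3.3 Tasks with more than two hypotheses

Sharing also works for larger tasks. Keep the alphabet and tags of Assumption 1, with $\eta=0$, but let each task contain any finite number, at least two, of hypotheses positive on $\mathcal X_0$. Let $E_{\rm rev}^{(r)}$ be the reversible exponent of task $r$ alone, on the alphabet $\mathcal X_0\cup\{y_r\}$.

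**Theorem 4.** *The combined problem satisfies $E^-\ge\frac12\min_rE_{\rm rev}^{(r)}$.*

## 4 An Exactly Solvable Example

Take $\mathcal X_0=\{1,\dots,N\}\times\{-1,1\}$, $p_0=(1-\theta)/(2N)$ and $\varepsilon\in(0,1)$. Define
$$
P_{r\pm}(q,\sigma)=p_0\,\bigl(1\pm\sigma\varepsilon\,\mathbb 1\{q=r\}\bigr),\qquad L=\log\frac{1+\varepsilon}{1-\varepsilon}. \tag{3}
$$
Assumption 2 holds, with $D_r=2L$ and $H_r=L$. Equation (2) gives $V=L(1+1/N)$. The optimal exponent is therefore $L(N+1)/(2N)$ at $\eta=0$. By Theorems 1 and 2, both $E^-$ and $E^+$ converge to this value as $\eta\to0$. In contrast, Section S.2.5 shows that $E_{\rm rev}\le L/N$ for every $\eta>0$.

| Number of hypotheses | 2 | 4 | 8 | 32 | $\to\infty$ |
|---|---|---|---|---|---|
| Optimal exponent, divided by $L$ | $1$ | $3/4$ | $5/8$ | $17/32$ | $1/2$ |
| Upper bound on $E_{\rm rev}/L$ | $1$ | $1/2$ | $1/4$ | $1/16$ | $0$ |

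The first row also shows that the one-bit overhead in Remark 1 cannot be reduced.

## 5 Discussions

### 5.1 Summary

The reversible structure of the Hellman–Cover solution does not extend to four or more hypotheses. Requiring it can multiply the number of states by a factor of order $M$, and by no more on full-support families. Irreversible machines avoid this cost by traversing the same states in a different order for each task. For tagged tasks with disjoint signals, this achieves the exact optimal exponent.

### 5.2 Future research directions

1. The exponent of an arbitrary family remains undetermined. Even for general tagged binary tasks, our bounds can differ by a factor of up to two.
2. The worst-case ratio in Theorem 3 lies between $M/4$ and $M-1$. Its exact value is unknown.
3. Like the Hellman–Cover machine, ours relies on rare transitions and converges slowly. It would be useful to know how much of the gain survives a limit on the number of observations.

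## References

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.*, 32.

Berg, T., Ordentlich, O., and Shayevitz, O. (2020). Binary hypothesis testing with deterministic finite-memory decision rules. *ISIT*.

Berg, T., Ordentlich, O., and Shayevitz, O. (2024). Statistical inference with limited memory: A survey. *IEEE J. Sel. Areas Inf. Theory*, 5.

Chandrasekaran, B. and Lakshmanan, K. B. (1978). Finite memory multiple hypothesis testing: Close-to-optimal schemes for Bernoulli problems. *IEEE Trans. Inf. Theory*, 24.

Coppersmith, D. and Elkin, M. (2006). Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.*, 20.

Cover, T. M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 40.

Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.*, 41.

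Hesse, W. (2003). Directed graphs requiring large numbers of shortcuts. *SODA*.

Koplowitz, J. (1975). Necessary and sufficient memory size for m-hypothesis testing. *IEEE Trans. Inf. Theory*, 21.

Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 32.

Managoli, M. A. and Prabhakaran, V. M. (2026). Memory constrained adversarial hypothesis testing. arXiv:2605.12063.

Owen, J. A. and Horowitz, J. M. (2023). Size limits the sensitivity of kinetic schemes. *Nature Communications*, 14.

Schweitzer, P. J. (1968). Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 5.

Yakowitz, S. (1974). Multiple hypothesis testing by finite memory algorithms. *Ann. Statist.*, 2.

---

# Supplementary Materials

## S.1 Technical Lemmas

The next lemma drives the converse. Informally, a stationary ratio can depend on at most one rare exit per state, on average.

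**Lemma 2.** *Consider a strongly connected graph on $S$ states, without loops, with positive edge rates $a_e$ and stationary law $\pi$. Fix distinct states $s^-$ and $s^+$. Let $\rho_e$ be $a_e$ divided by the total rate out of the tail of $e$, and let*
$$
\varphi_e=\frac{\partial}{\partial\log a_e}\log\frac{\pi(s^+)}{\pi(s^-)}.
$$
*Then $\sum_e\varphi_e=0$ and $\sum_e(|\varphi_e|-\rho_e)_+\le S$.*

The proof starts from the standard perturbation formula for stationary laws (Schweitzer, 1968). Owen and Horowitz (2023) bound related sensitivities by the number of states whose exit rates are perturbed. Our converse needs the comparison with the jump probabilities $\rho_e$.

**Lemma 3.**

*(i) The errors of any machine can be approximated arbitrarily well by a machine on the same states whose transition probabilities are all positive, for every symbol.*

*(ii) If an irreducible machine has $e_{r+},e_{r-}<1/2$, there are distinct states $s^+,s^-$ with*
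$$
\Lambda_r:=\log\frac{\pi_{r+}(s^+)}{\pi_{r+}(s^-)}-\log\frac{\pi_{r-}(s^+)}{\pi_{r-}(s^-)}\ \ge\ \log\frac1{4e_{r+}e_{r-}}.
$$

## S.2 Proofs

### S.2.1 Proof of lemmas

**Proof of Lemma 1.** Write the $r$-order as $u_0=o,\ u_1,\dots,u_{n+1}=o'$. Under hypothesis $i$ in task $r$, the tag edges of other tasks have rate zero. By (1), the only forward edges of positive rate are $u_j\to u_{j+1}$. Their rates are $\omega a_j$, where $a_j=P_i(f_r)$ for a step within an $r$-line and $a_j=\theta$ otherwise. In particular, the chain is irreducible.

Balancing the flow across the cut after $u_j$ gives
$$
\omega a_j\,\pi_i(u_j)=\sum_{l>j}\pi_i(u_l)\,\bigl(P_i(b)+O(\omega)\bigr).
$$
Hence $\sum_{l>j}\pi_i(u_l)=O(\omega)\pi_i(u_j)$ for every $j$. Applying this bound at $j+1$ in the same equation yields
$$
\frac{\pi_i(u_{j+1})}{\pi_i(u_j)}=\frac{\omega a_j}{P_i(b)}\,(1+O(\omega)).
$$
Multiply over $j$, and let $n_r$ count the steps within $r$-lines. This gives the formula, with $\gamma_r=(n+1)\log\omega+(n+1-n_r)\log\theta$.

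Each $r$-line has exactly one point $u$ with $u+v_r\notin\Gamma$. There are at most $(1+r+r^2)T^2\le3N^2T^2$ such points, so $n_r\ge n-3N^2T^2$. ∎

**Proof of Lemma 2.**

*Step 1: a formula for $\varphi_e$.* Let $\mathcal L$ be the generator. Choose $h$ with
$$
\mathcal Lh=\frac{\mathbf 1_{s^-}}{\pi(s^-)}-\frac{\mathbf 1_{s^+}}{\pi(s^+)}.
$$
This is possible because the right side has $\pi$-mean zero. For an edge $e=(s\to s')$, write $F_e=\pi(s)a_e$. Differentiating $\pi\mathcal L=0$ and applying the result to $h$ gives
$$
\varphi_e=F_e\,(h(s')-h(s)).
$$
The sum of $\varphi_e$ over edges leaving $s$ is therefore $1$ at $s^-$, $-1$ at $s^+$, and $0$ elsewhere. This proves the first claim.

By the maximum principle, $h$ is minimal at $s^-$ and maximal at $s^+$. Fix a linear order $\prec$ along which $h$ is nondecreasing, with $s^-$ first and $s^+$ last.

*Step 2: an identity for each cut.* Let $U$ be a nonempty proper final segment of this order, and let $z$ lie between $\max_{U^c}h$ and $\min_Uh$. Put $\Phi=(h-z)_+$. For every edge $e=(s\to s')$,
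$$
\Phi(s')-\Phi(s)=\mathbb 1\{s\in U\}\,(h(s')-h(s))+\mathbb 1\{e\text{ crosses the cut}\}\,|h(s')-z|.
$$
Multiply by $F_e$ and sum over all edges. The left side vanishes by stationarity, and the first term on the right sums to $-1$. Thus
$$
\sum_{e=(s\to s')\text{ crossing the cut}}F_e\,|h(s')-z|=1. \tag{4}
$$

For each state $u$, apply (4) with $z=h(u)$. Use $U=\{s:s\succ u\}$ if $u\ne s^+$, and $U=\{s^+\}$ otherwise. Let $c(s,u)\ge0$ be the contribution of the edges leaving $s$. Then $\sum_sc(s,u)=1$ for every $u$.

*Step 3: charging each state.* We claim that
$$
\sum_{e\text{ leaving }s}(|\varphi_e|-\rho_e)_+\le\sum_uc(s,u). \tag{5}
$$
If $s\in\{s^-,s^+\}$, then $\sum_{e\text{ leaving }s}|\varphi_e|=1=c(s,s)$, which proves (5).

For any other $s$, draw an outgoing edge with probabilities $\rho_e$ and set $Z=\varphi_e/\rho_e$. Then $Z$ is a fixed positive multiple of the increment of $h$. We have $\mathbb EZ=0$ and
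$$
\beta:=\mathbb EZ_+=\mathbb E(-Z)_+=c(s,s)\le1.
$$
Let $d$ be the smallest value of $|Z|$, attained on an edge from $s$ to some $u\ne s$. The left side of (5) equals
$$
\mathbb E(|Z|-1)_+=2\beta-\mathbb E\min\{|Z|,1\}\le2\beta-\min\{d,1\}.
$$
If $d\ge1$, this is at most $\beta=c(s,s)$.

Suppose that $d<1$. We have $c(s,u)=\mathbb E(Z-d)_+$ when $u\succ s$, and $c(s,u)=\mathbb E(-Z-d)_+$ when $u\prec s$. In both cases $c(s,u)\ge\beta-d$. Hence $2\beta-d\le c(s,s)+c(s,u)$, which proves (5). Summing (5) over $s$ gives the bound $S$. ∎

**Proof of Lemma 3.** (i) At each step, restart with probability $\zeta$. A restart goes to the initial state with probability $1-\zeta$ and to a uniform state otherwise. As $\zeta\to0$, the stationary law tends to the Abel limit of the original chain. For a finite chain, this equals its Cesàro limit.

(ii) The states deciding $(r,+)$ have mass $1-e_{r+}$ under $P_{r+}$ and at most $e_{r-}$ under $P_{r-}$. One of them, $s^+$, therefore satisfies $\pi_{r+}(s^+)/\pi_{r-}(s^+)\ge1/(2e_{r-})$. Choose $s^-$ symmetrically. ∎

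### S.2.2 Proof of Theorem 1

Choose $\xi>0$ and a rational $\nu$ with $\nu(g_r)\ge(1+4\xi)(\alpha_{r+}+\alpha_{r-})$ for all $r$.

*Step 1: one module.* A module has $K+1$ states, where $K=J(n+3)$. Put $t(i)=\log(\pi_i(w_J)/\pi_i(w_0))$. At $\eta=0$, under any one task, the module is a series of blocks glued through two-state graphs of ratio one. Lemma 1 and the orientations chosen in Algorithm 1 give
$$
t(r,+)-t(r,-)\ge K\Bigl(\sum_x\nu(x)\,G_r(\ell_r(b_x))-O(1/T)\Bigr)-O(\omega).
$$
As $W\to\infty$, we have $G_r(\ell_r(b_x))\to g_r(x)$. Fix $W$, then $T$, then $\omega$, so that
$$
t(r,+)-t(r,-)>(1+3\xi)(\alpha_{r+}+\alpha_{r-})K\qquad\text{for all }r. \tag{6}
$$

Now freeze the labels. The module is irreducible under every hypothesis, including at $\eta=0$, so $t$ is continuous in $\eta$. On some interval $[0,\eta_1]$ with $\eta_1>0$, inequality (6) holds and $|t(i)|\le B$ for a constant $B$. For $\eta$ in this interval, choose $c_r$ with
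$$
t(r,+)-c_r\ge(1+3\xi)\alpha_{r+}K,\qquad c_r-t(r,-)\ge(1+3\xi)\alpha_{r-}K.
$$
In particular, $|c_r|\le B$.

*Step 2: the decisions.* Take $A=\lceil\xi mK/(2N)\rceil$ and $\eta'=\eta/(1-(N-1)\eta)$. Let $\chi_r(i)=1$ if $i$ is in task $r$, and $\chi_r(i)=\eta'$ otherwise. By gluing and holding, the tips deciding $(r,-)$ and $(r,+)$ can be given the respective weights
$$
\chi_r(i)^A\qquad\text{and}\qquad\chi_r(i)^Ae^{m(t(i)-c_r)},
$$
while all other states have arbitrarily small total weight. We start the machine at the left end of the series, so at $\eta=0$ the paths of other tasks are never entered.

Under hypothesis $i$, the correct tip has weight at least one. The other tip of the same task is lighter by a factor of at least $e^{(1+3\xi)\alpha_imK}$. Each remaining tip has weight at most $(\eta')^Ae^{2mB}$. Choose $\eta_0\in(0,\eta_1]$ so that, for $\eta\le\eta_0$,
$$
(\eta')^{\xi K/(2N)}\le\exp\bigl\{-2B-(1+3\xi)K\max_i\alpha_i\bigr\}.
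$$
Then $e_i\le2Ne^{-(1+3\xi)\alpha_imK}$. The machine has at most $(1+\xi)mK+2N+1$ states. Taking $m=\lfloor S/((1+2\xi)K)\rfloor$ proves feasibility. ∎

### S.2.3 Proof of Theorem 2

Add unused states if necessary and apply Lemma 3(i). We may then assume that the machine has exactly $S$ states, that all transitions are positive, and that $e_i\le2e^{-\alpha_iS}$. For large $S$, Lemma 3(ii) gives
$$
\Lambda_r\ge(\alpha_{r+}+\alpha_{r-})S-\log16. \tag{7}
$$
Let $k_{ss'}$ be the label from $s$ to $s'$, and put $k_s=\sum_{s'\ne s}k_{ss'}$. These functions are the same for all tasks.

*Step 1: interpolation.* Fix $r$, and put $p_\tau(x)=P_{r-}(x)e^{\tau\ell_r(x)}$ for $\tau\in[0,1]$. Use one edge $e$ for each triple $(s,s',x)$ with $s\ne s'$ and $p_\tau(x)>0$. Give it rate $k_{ss'}(x)p_\tau(x)$, and write $x_e=x$.

Let $z_r=(\ell_r^{\max}+\ell_r^{\min})/2$. Then $|\ell_r-z_r|\le D_r/2$ and $G_r(z)=D_r/2+|z-z_r|$. By Lemma 2,
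$$
\begin{aligned}
\frac{d}{d\tau}\log\frac{\pi(s^+)}{\pi(s^-)}
&=\sum_e\varphi_e\,(\ell_r(x_e)-z_r)\\
&\le\frac{D_r}2\sum_e(|\varphi_e|-\rho_e)_++\sum_e\rho_e\,|\ell_r(x_e)-z_r|\\
&\le\sum_e\rho_e\,G_r(\ell_r(x_e)),
\end{aligned}
$$
where the last step uses $\sum_e\rho_e=S$. Let $Q_{s,\tau}$ be the distribution proportional to $k_sp_\tau$. Integrating gives
$$
\Lambda_r\le\sum_sI_{r,s},\qquad I_{r,s}=\int_0^1Q_{s,\tau}(G_r\circ\ell_r)\,d\tau. \tag{8}
$$

*Step 2: a distribution common to all tasks.* We find $\nu_s\in\Delta(\mathcal X_0)$, independent of $r$, with $I_{r,s}\le\kappa\,\nu_s(g_r)$.

For the factor $2$, any $\nu_s$ works, since $I_{r,s}\le D_r\le2g_r$.

For the factor $\kappa_0$, take $\nu_s(x)\propto k_s(x)\min_iP_i(x)$. The law $Q_{s,\tau}$ conditioned on $\mathcal X_0$ is pointwise at most $\kappa_0\nu_s$. On the tags, $G_r\circ\ell_r=H_r\le\nu_s(g_r)$. Hence $I_{r,s}\le\kappa_0\nu_s(g_r)$.

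Now suppose that Assumption 2 holds. Put
$$
m_q=\sum_{x\in\mathcal X_q}k_s(x)p_0(x),\qquad a(\tau)=\sum_{x\in\mathcal X_r}k_s(x)p_\tau(x).
$$
Since $a$ is convex, $\int_0^1a(\tau)\,d\tau\le(a(0)+a(1))/2=m_r$. Dropping the tags from the denominator and applying Jensen's inequality gives
$$
\int_0^1Q_{s,\tau}(\mathcal X_r)\,d\tau\le\int_0^1\frac{a(\tau)}{a(\tau)+\sum_{q\ne r}m_q}\,d\tau\le\frac{m_r}{\sum_qm_q}=:\mu_r.
$$
As $G_r\circ\ell_r=H_r$ outside $\mathcal X_r$, we obtain $I_{r,s}\le H_r+\mu_r(D_r-H_r)$. This equals $\nu_s(g_r)$ if, for each $q$, the distribution $\nu_s$ puts mass $\mu_q$ on a maximizer of $\ell_q$. Such a maximizer lies in $\mathcal X_q$.

*Step 3: conclusion.* Put $\nu=S^{-1}\sum_s\nu_s$. Equations (7) and (8) give
$$
\alpha_{r+}+\alpha_{r-}\le\kappa\,\nu(g_r)+\frac{\log16}{S}\qquad\text{for all }r.
$$
Pass to a subsequence of values of $S$ along which $\nu$ converges. ∎

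### S.2.4 Proof of Corollary 1

Part (i) follows from Theorems 1 and 2 with equal targets, together with $g_r\ge D_r/2$.

Under Assumption 2, $g_r=H_r$ outside $\mathcal X_r$, and the maximum of $g_r$ on $\mathcal X_r$ is $D_r$. Therefore
$$
V=\max_{\mu\in\Delta(\{1,\dots,N\})}\min_r\bigl[H_r+\mu_r(D_r-H_r)\bigr],
$$
which gives (2).

By the two theorems, the closure of the feasible set consists of the $\alpha\ge0$ for which some $\nu$ satisfies $\alpha_{r+}+\alpha_{r-}\le\nu(g_r)$ for all $r$. The minimax theorem turns this into the stated inequalities. ∎

### S.2.5 Proof of Theorem 3

(i) By Lemma 3(i), it suffices to consider an irreducible $S$-state machine with maximal error $e\le1/2$. The Markov chain tree theorem (Leighton and Rivest, 1986) says that $\pi_i(s)$ is proportional to the sum, over spanning trees directed toward $s$, of the product of their edge rates. Expanding the rates gives
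$$
\pi_i(s)=\frac1{Z_i}\sum_{\mathbf n}c_{s,\mathbf n}\prod_xP_i(x)^{\mathbf n(x)}.
$$
Here $\mathbf n$ ranges over count vectors of total $S-1$, and the coefficients $c_{s,\mathbf n}\ge0$ do not depend on $i$. There are at most $S^{|\mathcal X|}$ pairs $(s,\mathbf n)$.

Among the monomials of states deciding $j$, choose the largest under $P_j$. Write $\mathsf m_j(i)$ for its value under $P_i$. Then
$$
\mathsf m_i(i)\ge\frac{Z_i}{2S^{|\mathcal X|}},\qquad \mathsf m_j(i)\le eZ_i\quad(j\ne i).
$$

Build a star whose center decides $1$. For each $j\ge2$, give it an arm of $S-1$ edges whose tip decides $j$. Label the outward edges by the symbols of $\mathsf m_j$ and the inward edges by those of $\mathsf m_1$, with multiplicity.

By holding, tip $j$ can be given weight $\mathsf m_j(i)/\mathsf m_1(i)$ relative to the center, and the interior states can be made negligible. This machine is reversible, has $(M-1)(S-1)+1$ states, and has error at most $2MeS^{|\mathcal X|}$. Letting $S\to\infty$ proves (i).

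(ii) Use the family (3) with $\eta>0$. We first show that every nonzero label satisfies
$$
\sum_r|\ell_r(k)|\le L. \tag{9}
$$
If $k$ vanishes on $\mathcal X_0$, every term is zero. Otherwise, let $\mu_r$ be the fraction of $\sum_{x\in\mathcal X_0}k(x)$ carried by the two symbols $(r,\pm1)$. Then
$$
|\ell_r(k)|\le\log\frac{1+\varepsilon\mu_r}{1-\varepsilon\mu_r}\le\mu_rL,
$$
where the second inequality holds by convexity. Summing over $r$ proves (9).

Take a reversible machine with at most $S$ states and maximal error $e<1/2$. Its transition graph is the same under all hypotheses. Fix a spanning tree of this graph. On each tree edge, detailed balance gives
$$
\frac{\pi_i(s')}{\pi_i(s)}=\frac{P_i(k_{ss'})}{P_i(k_{s's})}.
$$
Hence $\Lambda_r$ is at most the sum of $|\ell_r(k_{ss'})|+|\ell_r(k_{s's})|$ over the tree edges. By (9) and Lemma 3(ii),
$$
2N\log\frac1{2e}\le\sum_r\Lambda_r\le2L(S-1).
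$$
Thus $E_{\rm rev}\le L/N$. By Theorem 1, taking $\eta$ small makes $E^-$ exceed any number below $L(N+1)/(2N)$. For $M=2N$, the ratio of these two bounds is $(M+2)/4>M/4$.

For $M=2N-1\ge5$, delete the hypothesis $(N,-)$. This cannot decrease $E^-$. Summing over the $N-1$ complete tasks gives $E_{\rm rev}\le L/(N-1)$. The ratio of the bounds is now $(N^2-1)/(2N)$, which exceeds $M/4$ because $N>2$. ∎

### S.2.6 Proof of Theorem 4

We may assume that the minimum is positive. Fix $0<a<\min_rE^{(r)}_{\rm rev}$. For each task, choose a reversible machine with $S_r$ states and errors at most $e^{-aS_r}/(2S_r)$. Let $s_j$ be the state deciding $j$ that is heaviest under $P_j$. For distinct hypotheses $i,j$ in task $r$,
$$
\frac{\pi_i(s_j)}{\pi_i(s_i)}\le e^{-aS_r}.
$$

Take a spanning tree of this machine. The stationary ratio along each tree edge has the form $P_i(f)/P_i(f')$. Split the edge into two halves, carrying the factors $P_i(f)$ and $P_i(f')^{-1}$. Let $J$ be a common multiple of the numbers $2(S_r-1)$. Replace each half by a path of $J/(2S_r-2)$ copies of itself. Each task now has a tree with $J$ edges.

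Build $J$ blocks with $b=\mathbf 1$. In block $l$, let $f_r$ be the label on edge $l$ of tree $r$, extended by zero to the other tags. Add $J+1$ connector states. For each $r$, identify the connectors with the vertices of tree $r$. Join the states $o,o'$ of each block to the endpoints of its edge, using the label $\mathbf 1_{y_r}$ in both directions. Reverse the block when the factor is an inverse.

The proof of Lemma 1 does not use the number of hypotheses in a task. Apply it with $\omega$ small enough, depending on $T$. Under task $r$, the log-ratios between the original tree vertices are multiplied by $nJ/(2S_r-2)$. This holds up to an error $O(T^2)$ and additive constants common to all hypotheses of the task.

For each $j$ in task $r$, attach a tip deciding $j$ to the connector of $s_j$, again using $\mathbf 1_{y_r}$ in both directions. Use holding to cancel the additive constants and to make all other states negligible. Start at a connector, so that tips of other tasks are never entered.

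The resulting machine has $Jn+O(1)$ states and error at most $\exp\{-anJ/2+O(T^2)\}$. Since $n=T^3$ and ratios of consecutive cubes tend to one, $E^-\ge a/2$. Letting $a$ increase to $\min_rE^{(r)}_{\rm rev}$ completes the proof. ∎
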